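# The Kendall and Mallows Kernels by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Overview

This note gives a short proof, citing no other result, of the theorem of Jiao and Vert [8] that the Kendall and Mallows kernels on the symmetric group $\mathbb{S}_n$ are positive definite. The Mallows kernel turns out to be the probability that two rankings look the same after some pairwise comparisons are hidden at random, so its quadratic form is an average of sums of squares.

## The Two Kernels on Total Rankings

Let $n\ge 2$. A permutation $\sigma\in\mathbb{S}_n$ gives item $i$ the rank $\sigma(i)$.

- A pair of items $\{i,j\}$ is *concordant* for $\sigma,\sigma'$ if both order it the same way, and *discordant* otherwise. The numbers of such pairs are $n_c(\sigma,\sigma')$ and $n_d(\sigma,\sigma')$.

- The *Mallows kernel*, with parameter $\lambda\ge0$, and the *Kendall kernel* are

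$$K_M^\lambda(\sigma,\sigma')=e^{-\lambda n_d(\sigma,\sigma')},\qquad K_\tau(\sigma,\sigma')=\frac{n_c(\sigma,\sigma')-n_d(\sigma,\sigma')}{\binom n2}.$$

- A symmetric kernel $K$ is *positive definite* if $\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K(\sigma,\sigma')\ge0$ for all real $(c_\sigma)_{\sigma\in\mathbb{S}_n}$. It is *strictly* positive definite if equality forces $c=0$.

**Theorem 1** (Main Theorem, [8])**.** *For all $n\ge2$ and $\lambda\ge0$, both $K_M^\lambda$ and $K_\tau$ are positive definite on $\mathbb{S}_n$.*

*Proof.* Hide each pair of items independently with probability $e^{-\lambda}$, and split $\mathbb{S}_n$ into *blocks* according to how the visible pairs are ordered. Two permutations share a block exactly when all their discordant pairs are hidden, an event of probability $e^{-\lambda n_d(\sigma,\sigma')}$. Hence

$$\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K_M^\lambda(\sigma,\sigma')
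=\mathbb{E}\sum_{\substack{\sigma,\sigma'\text{ in the}\\ \text{same block}}}c_\sigma c_{\sigma'}
=\mathbb{E}\sum_{\text{blocks }B}\Big(\sum_{\sigma\in B}c_\sigma\Big)^2\ \ge\ 0.\tag{1}$$

For $K_\tau$, put $s_{ij}(\sigma)=\operatorname{sgn}(\sigma(i)-\sigma(j))$ as in [8]. The product $s_{ij}(\sigma)s_{ij}(\sigma')$ is $1$ on concordant pairs and $-1$ on discordant ones, so

$$\binom n2\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K_\tau(\sigma,\sigma')=\sum_{i<j}\Big(\sum_\sigma c_\sigma s_{ij}(\sigma)\Big)^2\ \ge\ 0.\qquad\square$$

## Mallows Kernel with a Positive Parameter

Neither $K_\tau$ nor $K_M^0$ is strictly positive definite. A ranking and its reversal give opposite rows of $K_\tau$, and $K_M^0$ is constant.

For $\lambda>0$, strict positive definiteness of $K_M^\lambda$ is known [2, 4, 9, 12], and related quantitative estimates appear in [6]. Identity (1) gives it directly, with an explicit constant.

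**Theorem 2.** *For $n\ge2$, $\lambda>0$ and all real $(c_\sigma)$,*

$$\sum_{\sigma,\sigma'}c_\sigma c_{\sigma'}K_M^\lambda(\sigma,\sigma')\ \ge\ (1-e^{-\lambda})^{n-1}\sum_\sigma c_\sigma^2 .$$

*In particular, $K_M^\lambda$ is strictly positive definite.*

*Proof.* A ranking $\sigma$ is determined by how it orders its $n-1$ pairs of consecutively ranked items. With probability $(1-e^{-\lambda})^{n-1}$ all these pairs are visible, and then $\sigma$ is alone in its block. Keeping only the one-element blocks in (1) leaves

$$\sum_\sigma \mathbb{P}\big(\{\sigma\}\text{ is a block}\big)\,c_\sigma^2\ \ge\ (1-e^{-\lambda})^{n-1}\sum_\sigma c_\sigma^2.\qquad\square$$

## Coin Tossing vs. Earlier Proofs

The Kendall half of Theorem 1 is a single sum of squares, and it is unchanged from [8]. The simplification concerns the Mallows half, for which the short earlier proofs take the following routes.

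- *Gaussian kernel.* Jiao and Vert [8] recognize $K_M^\lambda$ as a Gaussian kernel evaluated at the vectors $(s_{ij}(\sigma))_{i<j}$. Their proof is brief because it takes the positive definiteness of the Gaussian kernel as known. That fact is usually proved by a Fourier integral, or by a power series together with the Schur product theorem.

- *Negative type.* Bożejko, Januszkiewicz and Spatzier [3] show that the word metric of a Coxeter group, which for $\mathbb{S}_n$ is $n_d$, is conditionally negative definite. Passing to the exponential requires Schoenberg's theorem.

- *Products of kernels.* Bożejko and Speicher [4] factor the kernel over pairs of items. One checks that each factor is positive definite and then applies the Schur product theorem.

- *Explicit features.* Mania et al. [9, Proposition 2] give a feature map with one coordinate for each set $S$ of pairs. With $q=e^{-\lambda}$, this coordinate is, up to a sign convention,
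$$\Big(\frac{1+q}{2}\Big)^{\frac12\binom n2}\Big(\frac{1-q}{1+q}\Big)^{|S|/2}\prod_{(i,j)\in S}s_{ij}(\sigma).$$
This route is elementary, but one must find the weights and verify the resulting expansion.

The proof of (1) uses two facts: $m$ independent events of probability $q$ all occur with probability $q^m$, and squares are nonnegative. It needs no embedding, theorem on kernels, limit or computation of weights. Like the last two routes, it exploits the fact that the kernel is a product over pairs. Here, however, agreeing on several pairs at once is still an equivalence relation, so nothing has to be proved about products of kernels.

The tools behind (1) are not new.

- The probability of sharing a block of a random partition is a well-known source of positive definite kernels. It appears in percolation theory [1], in the random binning features of Rahimi and Recht [11], and in general form in Davies and Ghahramani [5, Lemma 3.1].

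- Comparing binary vectors on randomly chosen coordinates is the bit sampling of Indyk and Motwani [7].

- The closest construction I know is that of Mukherjee and Recke [10], who cut a Cayley graph along randomly chosen walls in order to characterize the Haagerup property. In that language, each pair of items is a wall of $\mathbb{S}_n$.

The contribution of this note is to apply these ideas to Theorem 1 and to read off the bound of Theorem 2. I have not seen either argument written down for the Mallows kernel.

## Conclusion

- For every $\lambda\ge0$, the Mallows kernel is the probability that two rankings agree on a random set of pairs. Its positive definiteness follows in one line.
- For $\lambda>0$, the same line shows that every eigenvalue of its $n!\times n!$ Gram matrix is at least $(1-e^{-\lambda})^{n-1}$.

## References

[1] M. Aizenman and C. M. Newman. Tree graph inequalities and critical behavior in percolation models. *J. Stat. Phys.*, 36:107–143, 1984.

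[2] F. Bachoc, B. Broto, F. Gamboa, and J.-M. Loubes. Gaussian field on the symmetric group: prediction and learning. arXiv:1803.06118, 2018.

[3] M. Bożejko, T. Januszkiewicz, and R. J. Spatzier. Infinite Coxeter groups do not have Kazhdan's property. *J. Operator Theory*, 19:63–68, 1988.

[4] M. Bożejko and R. Speicher. An example of a generalized Brownian motion. *Commun. Math. Phys.*, 137:519–531, 1991.

[5] A. Davies and Z. Ghahramani. The random forest kernel and other kernels for big data from random partitions. arXiv:1402.4293, 2014.

[6] K. Dykema and A. Nica. On the Fock representation of the $q$-commutation relations. arXiv:funct-an/9302006, 1993.

[7] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings of the 30th ACM Symposium on Theory of Computing*, pages 604–613, 1998.

[8] Y. Jiao and J.-P. Vert. The Kendall and Mallows kernels for permutations. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

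[9] H. Mania, A. Ramdas, M. J. Wainwright, M. I. Jordan, and B. Recht. On kernel methods for covariates that are rankings. arXiv:1603.08035, 2016.

[10] C. Mukherjee and K. Recke. Haagerup property and group-invariant percolation. arXiv:2303.17429, 2023.

[11] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Adv. Neural Inform. Process. Syst.*, volume 20, 2007.

[12] D. Zagier. Realizability of a model in infinite statistics. *Commun. Math. Phys.*, 147:199–210, 1992.
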